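# Minimax optimal pricing without communication in distribution networks with noisy time-varying supply and demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers routing and balancing in inventory networks with strongly convex line costs, where supply and demand consist of an unknown time-varying signal and white noise. A pricing rule is constructed under which each inventory observes only its own level and knows neither the graph, the costs, nor a model of the signal. For costs of bounded curvature, its long-run mean-square error is at most $(2h+\epsilon)\,\sigma^TL^{-1}\sigma$. Here $h$ is the entropy of the signal model, $\epsilon$ weights the storage error, $\sigma$ bounds the local noise intensities, and $L$ is a grounded Laplacian. In the worst case over models and noise correlations, no centralized controller does better, even if it knows the network, the costs and the model. For nondegenerate noise, the rule is also within a model-independent factor of the best centralized controller for every single model. A saturated version has the latter property when all lines have finite capacity. All guarantees concern time averages, and the memory of the rule grows with time.

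## I. Introduction

In a distribution network, goods are stored in inventories and moved along lines at a cost. Node prices are the classical tool for coordinating such a network. If every line carries the flow whose marginal cost equals the price difference across it, then suitable prices produce the cheapest routing. When supply and demand vary, the prices must follow them, and the right price at one node depends on the demand and the costs everywhere else.

Bürger, De Persis and Allgöwer [1] designed a pricing controller that tracks the optimal flow and balances the storage levels for convex costs of Legendre type. Their controller is centralized. It uses the state and the model of the exosystem that generates the demand, and it inverts a weighted Laplacian built from all line costs. They name a distributed implementation, and a design that does not measure the demand, as open problems. Behind both lies the question of how much performance is lost when this global information is given up.

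Several partial answers exist. Distributed internal model controllers achieve optimal routing for quadratic costs and a known exosystem [2], and flow constraints have been treated for constant demand [3], [4]. In time-varying optimization, exact tracking has been obtained from internal models [5], [6], or from discontinuous coupling between neighbors [7]. Unknown harmonic exosystems with noise are treated in [8] for linear plants. Backpressure policies need no demand model, but they optimize time-averaged utility rather than track the instantaneous optimum [9]. Agents that do not communicate can follow time-varying Nash equilibria [10], [11]; the bounds in [10] depend on how far the equilibrium moves. For a single observer, the relation between estimation error in white noise and information or covering entropy is well understood [12]–[15], and we claim no novelty for it. We know of no earlier result showing that nodes which do not communicate can match the best centralized controller.

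We prove such a result here. Every inventory runs the same rule, which uses its own level, a bound on its own noise, and a weight $\epsilon$ on the storage error.

1. If the lines of bounded curvature contain a spanning tree, the long-run error of the rule is at most $(2h+\epsilon)\sigma^TL^{-1}\sigma$ (Theorem 1). For quadratic costs, the price errors are bounded node by node by the solution of a Dirichlet problem (Corollary 1).
2. If all lines have bounded curvature, this bound is exactly the best that centralized, model-based controllers can guarantee over all models of entropy at most $h$ and all noise correlations (Theorem 3). The extremal noise is perfectly correlated across the nodes.
3. For nondegenerate noise, the rule is within a model-independent factor of the best centralized controller for each individual model (Theorem 4). For independent noise at $n$ inventories, a factor $n$ cannot be avoided in general (Proposition 6).
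4. If all capacities are finite, a saturated version respects them at all times and keeps the guarantee of item 3, with a saturated storage penalty (Theorems 2 and 4). It needs the strict cut condition and one sufficiently small parameter.

The rule combines likelihood weighting [16], mixing over learning rates [17], and universal prediction in the spirit of [18]. Each node applies these tools to a deliberately wrong model, in which the rest of the network is a single line. A Dirichlet problem shows that the resulting modeling errors, summed over the nodes with suitable weights, do no harm.

Section II states the problem, and Section III collects properties of the optimal prices. The controller is designed in Section IV and compared with all other controllers in Section V. Section VI contains examples.

**Preliminaries:** We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the induced matrix norm. For a signal or process $f$, let
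$$\|f\|_T^2=\frac1T\int_0^T|f|^2dt,\qquad \langle f\rangle=\limsup_{T\to\infty}\frac1T\,\mathbb E\int_0^T f\,dt .$$
The average $\langle\cdot\rangle$ is subadditive. The network is a connected graph with nodes $0,1,\dots,n$ and $m$ oriented lines. Its incidence matrix, with the row of node $0$ removed, is $B\in\mathbb R^{n\times m}$ and has rank $n$. Relative entropy is denoted by $\mathrm{KL}$.

## II. Time-varying distribution problems with noise

Let $x_i$ be the deviation of inventory $i$ from its target level, and let $\lambda\in\mathbb R^m$ be the flows. The dynamics are
$$dx=(B\lambda+b(t))\,dt+dW, \tag{1}$$
with $x(0)$ deterministic. The signal $b$ is the unknown rate of supply and demand. The process $W$ is a Brownian motion with covariance $\Sigma\succeq0$, which may be singular or zero. Node $i$ knows a number $\sigma_i>0$ with $\Sigma_{ii}\le\sigma_i^2$, and $\sigma=(\sigma_1,\dots,\sigma_n)^T$.

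Node $0$ is called the depot, and its price is zero. As in [1], total supply and demand are balanced, so the total stock is constant. If all targets equal the average initial level, then $x=0$ means that all $n+1$ inventories are balanced.

Line $k$ has a capacity $\bar\lambda_k\in(0,\infty]$ and a cost $\mathcal P_k$, and $\mathcal P(\lambda)=\sum_k\mathcal P_k(\lambda_k)$. The next two assumptions hold throughout.

**Assumption 1.** Each $\mathcal P_k$ is $C^2$ on $(-\bar\lambda_k,\bar\lambda_k)$, satisfies $\mathcal P_k''\ge\underline q>0$, and $\mathcal P_k'$ maps this interval onto $\mathbb R$.

Thus $g_k=(\mathcal P_k')^{-1}$ is $C^1$ on $\mathbb R$, with $0<g_k'\le1/\underline q$. Prices $\zeta\in\mathbb R^n$ induce the flows
$$\lambda=g(B^T\zeta), \tag{2}$$
where $g$ acts line by line. These flows always respect the capacities.

A *model* is a nonempty set $\mathcal M$ of signals on $[0,\infty)$ with values in a compact convex set $K$. It is required to be compact in $L^2_{\rm loc}$ and invariant under the shifts $b\mapsto b(\cdot+t)$, $t\ge0$.

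**Assumption 2.** The signal $b$ belongs to a model $\mathcal M$. Every point of $K$ equals $-B\lambda$ for some $\lambda$ with $|\lambda_k|<\bar\lambda_k$ for all $k$.

The second part is the strict cut condition, see [1, Proposition 1].

Let $N(\delta,T)$ be the least number of closed $\|\cdot\|_T$-balls of radius $\delta$ that cover $\mathcal M$. By projection, their centers can be chosen with values in $K$. Shift invariance makes $N$ submultiplicative in $T$. The *covering rate* and the *entropy* of the model are
$$R(\delta)=\inf_{T\in\mathbb N}\frac{\log N(\delta,T)}T=\lim_{T\to\infty,\ T\in\mathbb N}\frac{\log N(\delta,T)}T,\qquad h=\sup_{\delta>0}R(\delta).$$

**Remark 1.** The outputs $b=Pw$ of a smooth exosystem on a compact forward invariant set, as in [1], form a model. Its entropy is finite, being at most the topological entropy of the exosystem. Sums of a bounded number of sinusoids with unknown bounded amplitudes and frequencies have $h=0$, because $N(\delta,T)$ grows polynomially in $T$.

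Every value $h\in(0,\infty)$ occurs. Take the $\pm1$-valued signals that are constant on the cells of some translate of a grid of mesh $\ell$. Counting the sign patterns, and using the volume of Hamming balls for the lower bound, gives $h=(\log2)/\ell$.

**Definition 1.** Let $U$ be a random seed independent of $W$, and let $y(t)=\int_0^tb\,dt+W(t)$ be the cumulative supply.

- A *centralized controller* chooses $\lambda$ as a causal measurable function of $(U,y)$.
- A *local pricing rule* chooses each $\zeta_i$ as a causal measurable function of $(U,x_i)$, such that (1), (2) has a solution.

Both may depend on the graph, the costs, $\Sigma$ and $\mathcal M$, but not on the particular $b\in\mathcal M$.

A centralized controller can compute all storage levels from $y$ and its own past flows.

## III. Optimal routing and a Dirichlet problem

For $b\in K$, the optimal flow $\lambda^b$ minimizes $\mathcal P(\lambda)$ subject to $B\lambda+b=0$. We measure the routing error by
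$$\Delta(\lambda,b)=2\big[\mathcal P(\lambda^b)-\mathcal P(\lambda)-\nabla\mathcal P(\lambda)^T(\lambda^b-\lambda)\big]\ \ge\ \underline q\,|\lambda-\lambda^b|^2 .$$
For quadratic costs $\mathcal P_k=\frac12q_k\lambda_k^2$, this is $\sum_kq_k(\lambda_k-\lambda_k^b)^2$. With $\mathcal P^\star$ the convex conjugate, the dual objective and its gradient are
$$F(\zeta,b)=\mathcal P^\star(B^T\zeta)+b^T\zeta,\qquad Z(\zeta,b)=Bg(B^T\zeta)+b .$$
Under (2), the imbalance $Z$ is the drift in (1). The Hessian of $F$ is $B\,\mathrm{diag}(g_k')B^T$. It is positive definite and at most $\bar\mu I$, where $\bar\mu=\|B\|^2/\underline q$.

**Proposition 1 (Optimal Prices).** For $b\in K$, the function $F(\cdot,b)$ has a unique minimizer $\zeta^b$. The map $b\mapsto\zeta^b$ is Lipschitz on $K$, and $\lambda^b=g(B^T\zeta^b)$. Moreover,
$$\Delta\big(g(B^T\zeta),b\big)=G(\zeta,b):=2\big[F(\zeta,b)-F(\zeta^b,b)\big].$$

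*Proof.* Write $b=-B\lambda^0$ with $\lambda^0$ strictly feasible, and put $z=B^T\zeta$. Then $F=\sum_k(\mathcal P_k^\star(z_k)-\lambda_k^0z_k)$. Each term is coercive and $B^T$ is injective, so a minimizer exists. It is unique by strict convexity.

The equation $Z(\zeta^b,b)=0$ is the optimality condition for the flow $g(B^T\zeta^b)$. By the implicit function theorem, $\zeta^b$ is $C^1$ near $K$, hence Lipschitz on $K$. Finally, with $z^b=B^T\zeta^b$, Fenchel's equality gives
$$\tfrac12\Delta=\mathcal P^\star(z)-\mathcal P^\star(z^b)-(\lambda^b)^T(z-z^b).$$
Since $B\lambda^b=-b$, this equals $G/2$. □

The sharp results use a quantitative form of the spanning tree assumption of [1].

**Assumption 3.** There are $q_k\in(0,\infty]$ with $\mathcal P_k''\le q_k$, and the lines with $q_k<\infty$ contain a spanning tree.

Define
$$L=B\,\mathrm{diag}(1/q_k)B^T\succ0,\qquad \mathcal T=\sigma^TL^{-1}\sigma .$$
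If line $k$ is a resistor of resistance $q_k$ and the depot is grounded, then $\mathcal T$ is the power dissipated when a current $\sigma_i$ enters at each node $i$. For a weight $\epsilon\ge0$, the performance index is
$$J=\big\langle\Delta(\lambda,b)+\epsilon^2x^TL^{-1}x\big\rangle. \tag{3}$$

The Hessian of $F$ is at least $L$. Hence, for all $\zeta$ and $u$,
$$G(\zeta,b)-G(u,b)\le2(\zeta-u)^TZ(\zeta,b)-(\zeta-u)^TL(\zeta-u). \tag{4}$$
The first term on the right is a sum over the nodes. To treat the second in the same way, we bound $L$ from below by a diagonal matrix. The identity used for this is the classical ground state substitution, see for instance [19].

**Proposition 2 (Dirichlet Problem).** Let $v$ solve $Lv=\sigma$. Then all $v_i$ are positive, and the numbers $c_i^*=\sigma_i/v_i$ satisfy
$$\mathrm{diag}(c^*)\preceq L,\qquad\sum_i\sigma_i^2/c_i^*=\mathcal T .$$

*Proof.* Put $v_0=0$. If the smallest $v_i$, $i\ge1$, were nonpositive, then $[Lv]_i\le0$ at that node, contradicting $\sigma_i>0$. For a vector $e$ with entries $e_i=v_i\xi_i$,
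$$e^TLe-\sum_ic_i^*e_i^2=-\frac12\sum_{i\ne j}L_{ij}v_iv_j(\xi_i-\xi_j)^2\ge0,$$
because $L_{ij}\le0$ for $i\neq j$. Finally, $\sum_i\sigma_i^2/c_i^*=\sigma^Tv=\mathcal T$. □

Since $\sigma$ was an arbitrary positive vector, the proof also shows that $L^{-1}$ has nonnegative entries.

## IV. Feedback controller design

The controller has two versions. Each is specified by a response function $\phi$ and a restocking rate $\rho$.

- The *linear rule* uses $\phi(s)=s$ and $\rho(s)=\epsilon s$.
- The *saturated rule*, with parameter $a>0$, uses $\phi(s)=\tanh s$ and $\rho(s)=a\tanh(\epsilon s/a)$.

A *dictionary* consists of a length $\ell\in\mathbb N$, a rational gain $c>0$, and a finite nonempty set $\mathcal U$ of *words*. A word is a real step function on $[0,\ell)$ with rational values and break points. In the saturated rule we require $c>a$. The *rate* of the dictionary is $\ell^{-1}\log|\mathcal U|$. There are countably many dictionaries, and we fix one enumeration of them.

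Time is divided into consecutive *epochs* of lengths $j=1,2,\dots$. A scalar signal is *spelled* by a dictionary if, on each epoch $j$, it is a concatenation of $\lceil j/\ell\rceil$ words, cut off at the end of the epoch.

A *hypothesis* $\alpha$ for epoch $j$ consists of one of the first $j$ dictionaries and a string of $\lceil j/\ell\rceil$ of its words. It has a gain $c_\alpha$, a signal $u_\alpha$ on the epoch, and the prior weight $p_\alpha=j^{-1}|\mathcal U|^{-\lceil j/\ell\rceil}$.

Node $i$ keeps its own state $S_\alpha$ for each hypothesis. At the start of an epoch it sets $S_\alpha=\log p_\alpha$, and then it runs
$$dS_\alpha=\sigma_i^{-2}\Big(\psi_\alpha\,dx_i-\tfrac12\psi_\alpha^2\,dt\Big),\qquad\psi_\alpha=c_\alpha\,\phi(\zeta_i-u_\alpha(t)). \tag{5}$$
With $\pi_\alpha=e^{S_\alpha}/\sum_\beta e^{S_\beta}$, it posts the price $\zeta_i$ that solves
$$\sum_\alpha\pi_\alpha\psi_\alpha=-\rho(x_i). \tag{6}$$
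For the linear rule this price is
$$\zeta_i=\frac{\sum_\alpha\pi_\alpha c_\alpha u_\alpha-\epsilon x_i}{\sum_\alpha\pi_\alpha c_\alpha}.$$

Hypothesis $\alpha$ says that the node is joined by a single line of conductance $c_\alpha$ to a market with price $u_\alpha(t)$. The node weights the hypotheses by their likelihoods and makes its predicted net inflow equal to $-\rho(x_i)$. In general all hypotheses are false, since the true inflow depends on the prices of the neighbors. The next inequality holds nevertheless. We abbreviate $Z=Z(\zeta(t),b(t))$.

**Proposition 3 (Dissipation Inequality).** The closed loop (1), (2), (5), (6) has a unique solution for all times. Let $u$ be a deterministic signal spelled by a dictionary with gain $c$ and rate $r$, and put $\psi=c\,\phi(\zeta_i-u)$. Then
$$\big\langle2\psi Z_i-\psi^2+\rho(x_i)^2\big\rangle\le2\sigma_i^2r+\epsilon\Sigma_{ii}. \tag{7}$$

*Proof.* Each epoch has finitely many hypotheses. The left side of (6) has a positive derivative in $\zeta_i$. Its range is $\mathbb R$ in the linear rule and contains $[-a,a]$ in the saturated rule. So $\zeta_i$ is well defined, and between break points of the words it is a smooth function of $(x_i,S)$.

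On epoch $j$ we have $|\zeta_i|\le C_j(1+|x_i|)$, uniformly in $S$. For the linear rule this follows from the explicit formula. For the saturated rule,
$$|\zeta_i|\le\max_\alpha|u_\alpha|+\operatorname{artanh}\big(a/\min_\alpha c_\alpha\big).$$
Thus the coefficients of the closed loop are locally Lipschitz, and the drift of $x$ grows at most linearly in $x$. The coefficients in (5) grow at most quadratically in $x$. It follows that there is no explosion, and that $x$, $\zeta$ and $Z$ have bounded moments of all orders on bounded time intervals.

Put $\Lambda=\log\sum_\alpha e^{S_\alpha}$, and let $\nu\ge0$ be the variance of the numbers $\psi_\alpha$ under $\pi$. By (6), their mean is $-\rho$ and their second moment is $\rho^2+\nu$. Itô's formula gives
$$2\sigma_i^2\,d\Lambda=-2\rho\,dx_i-\rho^2dt-(1-\Sigma_{ii}/\sigma_i^2)\,\nu\,dt .$$
From some epoch on, $(c,u)$ coincides in each epoch with a hypothesis $\alpha$. Consider the storage function
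$$V=2\int_0^{x_i}\rho(s)\,ds+2\sigma_i^2(\Lambda-S_\alpha).$$
Both of its terms are nonnegative. In $dV$ the terms $\rho\,dx_i$ cancel. Using $\rho'\le\epsilon$ and $\Sigma_{ii}\le\sigma_i^2$, we obtain within an epoch
$$dV\le\big(\epsilon\Sigma_{ii}-\rho^2-2\psi Z_i+\psi^2\big)dt-2\psi\,dW_i .$$

At the start of epoch $j$, the function $V$ increases by at most
$$2\sigma_i^2\log(1/p_\alpha)\le2\sigma_i^2(\log j+jr+\ell r).$$
There are $O(\sqrt T)$ epochs that meet $[0,T]$, and their total length is $T+O(\sqrt T)$. The increases up to time $T$ therefore sum to at most $2\sigma_i^2rT+o(T)$. Integrating, taking expectations and using $V\ge0$ proves (7). □

The dictionaries are rich enough to approximate the optimal prices.

**Proposition 4 (Approximation).** Let $f:K\to\mathbb R^p$ be continuous, let $\delta,\eta>0$, and let $b\in\mathcal M$. There are a $K$-valued signal $\hat b$ and a signal $u$ with
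$$\langle|\hat b-b|^2\rangle\le\delta^2,\qquad\langle|u-f(\hat b)|^2\rangle\le\eta^2,\qquad|u|_\infty\le\max_K|f|_\infty+1,$$
such that each component $u_i$ is spelled by a dictionary of rate at most $R(\delta)+\eta$. The gains of these dictionaries can be any admissible rationals.

*Proof.* Choose $\ell\in\mathbb N$ with $\log N(\delta,\ell)\le\ell(R(\delta)+\eta)$, and take a minimal cover with $K$-valued centers. For each center $\beta$, approximate $f\circ\beta$ to within $\eta$ in $\|\cdot\|_\ell$ by a vector of words that obeys the stated bound. The $i$-th components of these vectors form the $i$-th dictionary.

Cut each epoch into blocks of length $\ell$, the last one possibly shorter. On each block, use a center that approximates the corresponding shift of $b$, together with its vector of words. A block contributes at most $\ell\delta^2$ and $\ell\eta^2$ to the two squared errors. At most $T/\ell+O(\sqrt T)$ blocks meet $[0,T]$, which gives the claim. □

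We can now prove the main result. The nodes do not know $L$ or the gains $c_i^*$, but (7) holds for all gains at once, so the proof is free to choose them.

**Theorem 1 (Local Pricing Controller).** Suppose Assumptions 1–3 hold. For every $b\in\mathcal M$, every $x(0)$ and every $\Sigma$ with $\Sigma_{ii}\le\sigma_i^2$, the linear rule achieves
$$J\ \le\ \inf_{\delta>0}\Big\{\|L^{-1}\|\,\delta^2+\big(2R(\delta)+\epsilon\big)\mathcal T\Big\}\ \le\ (2h+\epsilon)\,\sigma^TL^{-1}\sigma. \tag{8}$$
If $\Sigma=0$, then $\epsilon$ can be omitted from both upper bounds.

*Proof.* Apply Proposition 4 with $f(b)=\zeta^b$, and choose rational gains $0<c_i\le c_i^*$. Put $\psi_i=c_i(\zeta_i-u_i)$. By Proposition 2, $\mathrm{diag}(c)\preceq L$, and hence $L^{-1}\preceq\mathrm{diag}(c)^{-1}$. Proposition 1 and (4) give, at every time,
$$\Delta(\lambda,b)+\epsilon^2x^TL^{-1}x\ \le\ G(u,b)+\sum_i\frac1{c_i}\big(2\psi_iZ_i-\psi_i^2+\epsilon^2x_i^2\big).$$
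Averaging and applying (7) at each node yields
$$J\le\langle G(u,b)\rangle+\sum_i\frac{2\sigma_i^2(R(\delta)+\eta)+\epsilon\Sigma_{ii}}{c_i}. \tag{9}$$

It remains to bound $G(u,b)$. Setting $u=\zeta^b$ in (4) and maximizing its right side shows that $G\le Z^TL^{-1}Z$ at every point. At $\hat\zeta=\zeta^{\hat b}$ we have $Z(\hat\zeta,b)=b-\hat b$. The upper bound on the Hessian then gives
$$G(u,b)\le\|L^{-1}\|\,|b-\hat b|^2+2|b-\hat b|\,|u-\hat\zeta|+\bar\mu\,|u-\hat\zeta|^2 .$$
Therefore $\langle G(u,b)\rangle\le\|L^{-1}\|\delta^2+2\delta\eta+\bar\mu\eta^2$.

The closed loop does not depend on $\delta$, $\eta$ or $c$. Letting $\eta\to0$ and $c_i\uparrow c_i^*$ in (9) proves the first bound in (8), and letting $\delta\to0$ proves the second. The claim for $\Sigma=0$ also follows from (9). □

For quadratic costs the error can be located in the network.

**Corollary 1 (Nodewise Errors).** Let $\mathcal P_k=\frac12q_k\lambda_k^2$ on $\mathbb R$ and $h<\infty$. Let $h_i\le h$ be the entropy of the scalar model $\{\zeta_i^{b(\cdot)}:b\in\mathcal M\}$, and put $s_i=\sigma_i\sqrt{2h_i+\epsilon}$. Then the linear rule achieves
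$$\big\langle(\zeta_i-\zeta_i^b)^2\big\rangle^{1/2}\le[L^{-1}s]_i\quad\text{for all }i,\qquad\langle\Delta\rangle\le s^TL^{-1}s .$$

*Proof.* With $e=\zeta-\zeta^b$ we have $Z=Le$ and $\Delta=e^TLe$. By Theorem 1, the matrices $\frac1T\mathbb E\int_0^Tee^Tdt$ stay bounded as $T\to\infty$. Let $X$ be any limit point, and put $r_i=\sqrt{X_{ii}}$.

Apply Proposition 4 to the $i$-th scalar model, with $f$ the identity. Insert the resulting signal in (7) and let $\delta,\eta\to0$. This gives
$$2c[LX]_{ii}-c^2r_i^2\le s_i^2\quad\text{for all rational }c>0 .$$
Optimizing over $c$ yields $[LX]_{ii}\le r_is_i$.

Since $X_{ij}\le r_ir_j$ and $L_{ij}\le0$ for $j\ne i$, we also have $[LX]_{ii}\ge r_i[Lr]_i$. Thus $[Lr]_i\le s_i$ if $r_i>0$. If $r_i=0$, then $[Lr]_i\le0\le s_i$. As $L^{-1}$ is nonnegative, $r\le L^{-1}s$ entrywise. Finally, $\operatorname{tr}(LX)\le s^Tr\le s^TL^{-1}s$. □

We turn to networks in which every line has a finite capacity. This case is excluded from the feedback theorem of [1]. We use the index
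$$J_0=\big\langle|\lambda-\lambda^b|^2+|\rho(x)|^2\big\rangle,$$
where $\rho$ acts componentwise. Let $\mu>0$ be the minimum of the smallest eigenvalue of the Hessian of $F$ over the box
$$\Omega=\big\{\zeta:|\zeta|_\infty\le\max_{b\in K}|\zeta^b|_\infty+2\big\}.$$

**Theorem 2 (Capacity Constraints).** Suppose Assumptions 1 and 2 hold and all capacities are finite. The saturated rule with $0<a<\mu$ keeps $|\lambda_k(t)|<\bar\lambda_k$ at all times and achieves
$$J_0\le C\inf_{\delta>0}\big\{\delta^2+|\sigma|^2R(\delta)+\epsilon\operatorname{tr}\Sigma\big\},$$
where $C$ depends only on the graph, the costs and $K$.

*Proof.* Take $u$ as in the proof of Theorem 1. Use the same rational gain $c$ at all nodes, with $\max(a,\mu/2)<c\le\mu$. Put $\varphi_i=\tanh(\zeta_i-u_i)$, $\psi_i=c\varphi_i$ and $\zeta'=u+\varphi$. The points $u$, $\zeta'$ and $\zeta^b$ lie in $\Omega$.

The functions $\tanh s$ and $s-\tanh s$ are increasing and vanish at zero. Hence $[B^T\varphi]_k$ and $[B^T(\zeta-\zeta')]_k$ have the same sign on every line, including the lines at the depot. Since each $g_k$ is increasing,
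$$\varphi^TZ(\zeta,b)\ge\varphi^TZ(\zeta',b).$$
On $\Omega$, inequality (4) holds with $cI$ in place of $L$. Consequently
$$G(\zeta',b)-G(u,b)\le2\varphi^TZ(\zeta,b)-c|\varphi|^2 .$$
Using $G(\zeta',b)\ge\mu|\zeta'-\zeta^b|^2$ and $G(u,b)\le\bar\mu|u-\zeta^b|^2$, we get
$$\mu|\zeta'-\zeta^b|^2+\frac{|\rho(x)|^2}c\le\bar\mu|u-\zeta^b|^2+\frac1c\sum_i\big(2\psi_iZ_i-\psi_i^2+\rho(x_i)^2\big). \tag{10}$$

The flows (2) are bounded and Lipschitz in $\zeta$, and $\min(|\zeta-u|,1)\le2|\varphi|$. So, for a constant $C_1$,
$$|\lambda-\lambda^b|\le C_1\min(|\zeta-\zeta^b|,1)\le C_1\big(2|\zeta'-\zeta^b|+3|u-\zeta^b|\big).$$
If $C_2$ is a Lipschitz constant of $b\mapsto\zeta^b$ on $K$, then $\langle|u-\zeta^b|^2\rangle\le(C_2\delta+\eta)^2$. Combine these two bounds with (10), average using (7), and let $\eta\to0$. □

**Remark 2.** Suppose $h=0$. With $\epsilon=0$, Theorems 1 and 2 give zero average routing error at every noise level. With $\Sigma=0$ and $\epsilon>0$, they give zero average routing error and zero average storage penalty. For zero-entropy exosystems, both objectives of [1] are thus met in the time-average sense, without communication and without a measurement or model of the demand.

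**Remark 3.** The growing memory serves only to avoid prior knowledge. If the instance is known, each node can keep just the dictionary used in the proof and restart every $\ell$ time units with the uniform prior. The proof of (7) then applies with increases $2\sigma_i^2\log|\mathcal U|$ at the restarts. This finite-dimensional periodic controller comes within any prescribed margin of the bounds above.

## V. Optimality of the controller

The lower bounds rest on the following result. It adapts the standard testing argument of minimax estimation [14], and it is proved in the Appendix.

**Proposition 5 (Information Bound).** Let $\mathcal M$ be a model.

(i) For each $T\in\mathbb N$, let $\mathbb P_{b,T}$ be the law of an observation when the signal is $b$, and let $\hat b$ be an estimate on $[0,T]$ computed from it. Let $\mathbb Q_T$ be a measure of mass at most one that does not depend on $b$. Suppose that for every $b\in\mathcal M$ there are infinitely many $T$ with
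$$\mathrm{KL}(\mathbb P_{b,T}\|\mathbb Q_T)\le\gamma T\quad\text{and}\quad\mathbb E\|\hat b-b\|_T^2\le D .$$
Then $(1-4D/\delta^2)R(\delta)\le\gamma$ for all $\delta>0$.

(ii) Let $\Sigma\succeq\tau I$ with $\tau>0$, and let $\hat b$ be a causal function of $(U,y)$. Suppose that $\liminf_{T\in\mathbb N}\mathbb E\|\hat b-b\|_T^2\le D<\infty$ for every $b\in\mathcal M$. Then
$$(1-4D/\delta^2)\,R(\delta)\le D/(2\tau)\quad\text{for all }\delta>0. \tag{11}$$

Fix a graph, finite numbers $q_k$, a vector $\sigma$, and finite $\epsilon,h\ge0$. An *instance* consists of costs that satisfy Assumption 1 and $\mathcal P_k''\le q_k$, a covariance with $\Sigma_{ii}\le\sigma_i^2$, and a model of entropy at most $h$.

**Theorem 3 (Minimax Optimality).** The linear rule guarantees $\sup_{b\in\mathcal M}J\le(2h+\epsilon)\mathcal T$ on every instance. No smaller number can be guaranteed on every instance by centralized controllers, even if each is designed for its instance.

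More precisely, let $\mathcal P_k=\frac12q_k\lambda_k^2$ and $\Sigma=\sigma\sigma^T$. Let $\Theta$ be any scalar model of entropy $h$, and put $\mathcal M_A=\{A\theta\sigma:\theta\in\Theta\}$. Then
$$\liminf_{A\to\infty}\ \inf_{\rm centralized}\ \sup_{b\in\mathcal M_A}J\ \ge\ (2h+\epsilon)\,\mathcal T. \tag{12}$$

*Proof.* The upper bound is Theorem 1. A model $\Theta$ exists by Remark 1, and $\mathcal M_A$ has entropy $h$. It remains to prove (12).

Here $W=\sigma W_0$ for a standard scalar Brownian motion $W_0$. Thus $y=\sigma y_0$, where $dy_0=A\theta\,dt+dW_0$. Take a centralized controller with $J^*=\sup_bJ<\infty$. With $v=L^{-1}\sigma$, define
$$\chi=v^Tx/\mathcal T,\qquad z=v^TB(\lambda-\lambda^b)/\mathcal T=v^TB\lambda/\mathcal T+A\theta .$$
Then $d\chi=z\,dt+dW_0$. Since $v^TLv=\mathcal T$, the Cauchy–Schwarz inequality gives $\Delta\ge\mathcal Tz^2$ and $x^TL^{-1}x\ge\mathcal T\chi^2$. Hence
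$$\langle z^2+\epsilon^2\chi^2\rangle\le J^*/\mathcal T .$$

The process $-v^TB\lambda/\mathcal T-\epsilon\chi$ is a causal function of $(U,y_0)$. As an estimate of $A\theta$, it has squared error $(z+\epsilon\chi)^2$. By Itô's formula,
$$\mathbb E\int_0^T(z+\epsilon\chi)^2dt=\mathbb E\int_0^T(z^2+\epsilon^2\chi^2)\,dt+\epsilon\big(\mathbb E\chi(T)^2-\chi(0)^2-T\big).$$
If $\epsilon>0$, we control the terminal term by
$$\mathbb E\chi(T)^2\le3\,\mathbb E\int_{T-1}^T(\chi^2+z^2)\,dt+3 .$$
The right side has bounded averages over $T\in\mathbb N$, so it is bounded along a subsequence.

Proposition 5(ii) therefore applies to the model $A\Theta$, with $\tau=1$ and $D=J^*/\mathcal T-\epsilon$. The covering rate of $A\Theta$ at radius $A\delta$ equals the rate $R_\Theta(\delta)$ of $\Theta$. Rearranging (11) gives
$$\frac{J^*}{\mathcal T}\ge\epsilon+\frac{2R_\Theta(\delta)}{1+8R_\Theta(\delta)/(A\delta)^2}.$$
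Let $A\to\infty$, and then $\delta\to0$. □

Theorem 3 is a worst-case statement. The next result compares the controllers on each model separately, including models of infinite entropy.

**Theorem 4 (Comparison on Every Model).** Consider (a) the linear rule in the setting of Theorem 1, or (b) the saturated rule in the setting of Theorem 2. Let $\Sigma\succeq\tau I$ with $\tau>0$. Then, for every model, every $\epsilon\ge0$ and every centralized controller,
$$\sup_{b\in\mathcal M}J_0^{\rm rule}\ \le\ C\,\frac{|\sigma|^2}{\tau}\ \sup_{b\in\mathcal M}J_0^{\rm centralized}.$$
The constant $C$ depends only on the graph and the costs, and in case (b) also on $K$ and $a$.

For independent noises of equal, known intensity, $|\sigma|^2/\tau=n$ at every noise level.

*Proof.* In case (a), take $q_k=\sup\mathcal P_k''$. Since $|\sigma|^2\ge\tau$, Theorems 1 and 2 give in both cases
$$J_0^{\rm rule}\le C_1\frac{|\sigma|^2}{\tau}\Big(\inf_{\delta>0}\{\delta^2+\tau R(\delta)\}+\epsilon\tau\Big). \tag{13}$$
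For the centralized controller put $D=\|B\|^2\sup_bJ_0$, which we may assume finite, and write $Z=B\lambda+b$. As $\|B\|\ge1$, we have $\langle|Z|^2+|\rho(x)|^2\rangle\le D$ for every $b$.

Apply (11) to the estimate $-B\lambda$. For $\delta^2>8D$ it gives $\tau R(\delta)\le D$. The infimum in (13) is thus at most $9D$.

Now let $\epsilon>0$, and put $r(s)=a\tanh(\epsilon s/a)$. In case (a) the number $a>0$ is arbitrary here. In both cases $|r|\le|\rho|$. The bounded function $f=r^2/\epsilon$ satisfies
$$|f'|\le2|r|,\qquad f''=2\epsilon(1-r^2/a^2)(1-3r^2/a^2)\ge2\epsilon(1-4r^2/a^2).$$
Apply Itô's formula to $f(x_1)$, use $2|rZ_1|\le r^2+Z_1^2$, and average over time. This gives
$$\epsilon\Sigma_{11}\le\big(1+4\epsilon\Sigma_{11}/a^2\big)D,$$
and hence $D\ge\min(\epsilon\tau/2,\ a^2/8)$.

If $D\ge\epsilon\tau/2$, the claim follows from (13). In case (a) this always holds, as we see by letting $a\to\infty$. Otherwise we are in case (b) with $D\ge a^2/8$, and the claim follows from the trivial bound $J_0^{\rm rule}\le4|\bar\lambda|^2+na^2$. □

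Some loss under independent noise is inevitable, because every node must learn its price through its own imbalance.

**Proposition 6 (Price of Decentralization).** Let $\mathcal P_k=\frac12q_k\lambda_k^2$ on any graph. Let $\Sigma=\varsigma^2I$ and $\mathcal M=\{\theta\mathbf 1:\theta\in\Theta\}$, where $\Theta$ is a scalar model of finite entropy $h$. A centralized controller achieves $\langle|B\lambda+b|^2\rangle\le2h\varsigma^2$ for all $b$. Every family of local pricing rules, indexed by $\varsigma$, satisfies
$$\liminf_{\varsigma\to0}\ \varsigma^{-2}\sup_{b\in\mathcal M}\big\langle|B\lambda+b|^2\big\rangle\ge2nh .$$

*Proof.* The mean $\mathbf 1^Ty/n$ has drift $\theta$ and noise variance $\varsigma^2/n$ per unit time. Feed it to a simulated inventory that is joined to a depot by one line of cost $\lambda^2/2$, and run the linear rule with $\epsilon=0$. By Theorem 1, the simulated price $\xi$ satisfies $\langle(\xi+\theta)^2\rangle\le2h\varsigma^2/n$. Choosing the actual flows so that $B\lambda=\xi\mathbf 1$ proves the first claim.

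For the second claim we use the following fact [20, Proposition 1]. If $\beta$ is an adapted drift, then the law of a standard Brownian motion plus $\int\beta\,dt$ has relative entropy at most $\frac12\mathbb E\int_0^T\beta^2dt$ with respect to Wiener measure on $[0,T]$.

Take a local rule with $Q=\sup_b\langle|Z|^2\rangle<\infty$. Choose a node $i$ uniformly at random, and observe $(U,i,x_i)$ on $[0,T]$. Let $\mathbb Q_T$ be the law this observation would have if $x_i$ had no drift. Conditioning on $(U,i)$, the relative entropy is at most
$$\frac1{2n\varsigma^2}\,\mathbb E\int_0^T|Z|^2dt .$$

The optimal prices are $-\theta v$, where $v=L^{-1}\mathbf 1$ is positive. The estimate $-\zeta_i/v_i$ of $\theta$ is a function of the observation. Since $\zeta-\zeta^b=L^{-1}Z$, its squared error is at most $C|Z|^2$, with $C$ depending only on $L$. Proposition 5(i), applied with any number larger than $Q$ in place of $Q$, gives in the limit
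$$(1-4CQ/\delta^2)R_\Theta(\delta)\le Q/(2n\varsigma^2).$$
Equivalently,
$$\frac Q{\varsigma^2}\ge\frac{2nR_\Theta(\delta)}{1+8nC\varsigma^2R_\Theta(\delta)/\delta^2}.$$
Let $\varsigma\to0$, and then $\delta\to0$. □

## VI. Design example

Consider the triangle network of [1], with inventory 3 as the depot. Lines 1 and 2 have quadratic costs with $q_1=0.2$ and $q_2=10$. Line 3 has capacity 4, so we put $q_3=\infty$. Assumption 3 holds with
$$L=\begin{bmatrix}5&-5\\-5&5.1\end{bmatrix},\qquad\mathcal T=0.2\,\sigma_1^2+10\,(\sigma_1+\sigma_2)^2 .$$
The supply in [1] is a sum of sinusoids, so $h=0$. For $\sigma_1=\sigma_2=\varsigma$, Theorem 1 gives $J\le40.2\,\epsilon\varsigma^2$, whatever the frequencies and amplitudes are.

The gains selected by the proof are $c_1^*=1/20.2$ and $c_2^*=1/20$. They are about one hundred times smaller than the diagonal entries of $L$. The reason is that the two inventories can err together, and then only the weak line to the depot is certain to respond. Neither node needs to know this.

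For a path of $n$ inventories ending at the depot, with $q_k=1$ and $\sigma_i=\varsigma$, the minimax value in Theorem 3 is
$$(2h+\epsilon)\,\varsigma^2\,\frac{n(n+1)(2n+1)}6 .$$

For a star with the depot at its center and costs $\lambda_k^2/2$, we have $L=I$ and $\Delta=|B\lambda+b|^2$. Take the setting of Proposition 6 with $\epsilon=0$. Theorem 1 gives $J\le2nh\varsigma^2$, which matches the lower bound. On this network the rule is therefore asymptotically optimal among all local rules under independent noise as well.

## VII. Conclusions

We constructed a pricing rule that needs no communication and no knowledge of the network or of the demand model. For costs of bounded curvature, it attains the best long-run error that centralized controllers can guarantee over all models of given entropy and all noise correlations. This error is the product of $2h+\epsilon$ and the energy of a Dirichlet problem on the network. For nondegenerate noise, the rule stays within a model-independent factor of the centralized optimum, and its saturated version does so when all capacities are finite.

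Two questions remain open. The exact optimum over local rules under independent noise is determined here only for a star, in the limit of small noise. Also, the enumeration of all dictionaries may cause very long transients, and it would be useful to find structured families that give the same bounds at a practical cost.

## Appendix

### A. Proof of the information bound

(i) If $4D\ge\delta^2$ there is nothing to prove. Otherwise fix $0<\delta'<\delta$ with $\kappa=4D/\delta'^2<1$. Let $\mathcal M_T$ be the set of signals for which both hypotheses hold at time $T$.

Suppose $b_1,\dots,b_N\in\mathcal M_T$ have pairwise $\|\cdot\|_T$-distances at least $\delta'$. The events $E_j=\{\|\hat b-b_j\|_T<\delta'/2\}$ are disjoint, so $\mathbb Q_T(E_j)\le1/N$ for some $j$. Markov's inequality gives $\mathbb P_{b_j,T}(E_j)\ge1-\kappa$. The data processing inequality for the partition into $E_j$ and its complement yields
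$$\gamma T\ge(1-\kappa)\log N-\log2 .$$
Taking a maximal separated set, we can therefore cover $\mathcal M_T$ by $N_T\le(2e^{\gamma T})^{1/(1-\kappa)}$ open balls of radius $\delta'$.

To pass from the sets $\mathcal M_T$ to $\mathcal M$, we use a concatenation argument of Bowen [21]. Fix $s>\gamma/(1-\kappa)$, and choose $T_0$ with
$$\sum_{T\ge T_0}N_Te^{-sT}\le\tfrac12 .$$
The balls with $T\ge T_0$ form an open cover of the compact set $\mathcal M$. Take a finite subcover, with centers $\beta_p$ and lengths $T_p\le\bar T$. Then $\sum_pe^{-sT_p}\le\frac12$. Hence the sum of $e^{-s\cdot\text{length}}$ over all nonempty finite strings of centers is at most one.

Given $b\in\mathcal M$ and $H\in\mathbb N$, choose a ball that contains $b$. Shift $b$ by the length of this ball, and repeat until the total length reaches $H$. The resulting string has length less than $H+\bar T$, and there are at most $e^{s(H+\bar T)}$ such strings. Its squared $\|\cdot\|_H$-distance from $b$ is at most $\delta'^2(H+\bar T)/H$, which is less than $\delta^2$ for large $H$. Thus $R(\delta)\le s$. Letting $s\downarrow\gamma/(1-\kappa)$ and $\delta'\uparrow\delta$ proves (i).

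(ii) Let $\mathbb P_{b,T}$ be the law of $(U,y)$ on $[0,T]$, and let $\mathbb P_{0,T}$ be this law for zero drift. By the Cameron–Martin theorem these laws are equivalent. In particular, $\int_0^T|\hat b|^2dt<\infty$ almost surely under $\mathbb P_{0,T}$. Define
$$\frac{d\mathbb Q_T}{d\mathbb P_{0,T}}=\exp\Big(\int_0^T\hat b^T\Sigma^{-1}dy-\frac12\int_0^T\hat b^T\Sigma^{-1}\hat b\,dt\Big).$$
This density is a nonnegative local martingale in $T$, so $\mathbb Q_T$ has mass at most one. Under $\mathbb P_{b,T}$,
$$\log\frac{d\mathbb P_{b,T}}{d\mathbb Q_T}=\int_0^T(b-\hat b)^T\Sigma^{-1}dW+\frac12\int_0^T(b-\hat b)^T\Sigma^{-1}(b-\hat b)\,dt .$$
Taking expectations gives
$$\mathrm{KL}(\mathbb P_{b,T}\|\mathbb Q_T)\le\frac T{2\tau}\,\mathbb E\|\hat b-b\|_T^2 .$$
Apply (i) with any $D'>D$ and $\gamma=D'/(2\tau)$, and let $D'\downarrow D$. □

## References

[1] M. Bürger, C. De Persis, and F. Allgöwer, "Optimal pricing control in distribution networks with time-varying supply and demand," arXiv:1403.6952, 2014.

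[2] M. Bürger and C. De Persis, "Dynamic coupling design for nonlinear output agreement and time-varying flow control," *Automatica*, vol. 51, 2015.

[3] J. Wei and A. J. van der Schaft, "Load balancing of dynamical distribution networks with flow constraints and unknown in/outflows," arXiv:1303.4554, 2013.

[4] S. Trip, T. Scholten, and C. De Persis, "Optimal regulation of flow networks with transient constraints," arXiv:1708.00728, 2017.

[5] G. Bianchin and B. Van Scoy, "The internal model principle of time-varying optimization," arXiv:2407.08037, 2024.

[6] W. J. A. van Weerelt and N. Bastianello, "Control-based online distributed optimization," arXiv:2508.15498, 2025.

[7] S. Rahili and W. Ren, "Distributed convex optimization for continuous-time dynamics with time-varying cost functions," arXiv:1507.04878, 2015.

[8] B. Li and G. Weiss, "Adaptive output regulation of linear systems with unknown harmonic exosystems and additive noise," arXiv:2611.12768, 2026.

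[9] M. J. Neely, "Universal scheduling for networks with arbitrary traffic, channels, and mobility," arXiv:1001.0960, 2010.

[10] B. Duvocelle, P. Mertikopoulos, M. Staudigl, and D. Vermeulen, "Multiagent online learning in time-varying games," *Math. Oper. Res.*, vol. 48, 2023.

[11] "Nash equilibrium seeking without agent communications," arXiv:2612.18109, 2026.

[12] T. E. Duncan, "On the calculation of mutual information," *SIAM J. Appl. Math.*, vol. 19, 1970.

[13] A. No and T. Weissman, "Minimax filtering regret via relations between information and estimation," arXiv:1301.5096, 2013.

[14] Y. Yang and A. Barron, "Information-theoretic determination of minimax rates of convergence," *Ann. Statist.*, vol. 27, 1999.

[15] K. McGoff and A. B. Nobel, "Empirical risk minimization and complexity of dynamical models," arXiv:1611.06173, 2016.

[16] W. M. Wonham, "Some applications of stochastic differential equations to optimal nonlinear filtering," *SIAM J. Control*, vol. 2, 1965.

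[17] W. M. Koolen and T. van Erven, "Second-order quantile methods for experts and combinatorial games," in *Proc. COLT*, 2015.

[18] M. Feder, N. Merhav, and M. Gutman, "Universal prediction of individual sequences," *IEEE Trans. Inf. Theory*, vol. 38, 1992.

[19] D. N. Arnold, G. David, D. Jerison, S. Mayboroda, and M. Filoche, "Effective confining potential of quantum states in disordered media," *Phys. Rev. Lett.*, vol. 116, 2016.

[20] J. Lehec, "Representation formula for the entropy and functional inequalities," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 49, 2013.

[21] R. Bowen, "Topological entropy for noncompact sets," *Trans. Amer. Math. Soc.*, vol. 184, 1973.
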